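\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs}
\usepackage{hyperref}

\DeclareMathOperator{\Ri}{ri}
\DeclareMathOperator{\Dom}{dom}
\newcommand{\Se}{\mathrm{S}}
\newcommand{\br}{\underline{L}}
\newcommand{\tbr}{\underline{\tilde{L}}}
\newcommand{\ue}{\underline{\eta_{\ell}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\inner}[2]{\langle#1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\title{Generalized Mixability and the Symmetry of Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In prediction with expert advice, a loss is \emph{$\Phi$-mixable} when expert predictions can be merged at a cost controlled by the divergence of an entropy $\Phi$. Mhammedi and Williamson showed that, if $\Phi$ and the Bayes risk are twice differentiable, a finite loss $\ell$ is $\Phi$-mixable exactly when $\eta_\ell\Phi-\Se$ is convex, where $\eta_\ell$ is the classical mixability constant and $\Se$ is the Shannon entropy. We give a short, elementary proof of their theorem which needs neither differentiability assumption. We observe that $\Phi$-mixability bounds the information that an expert carries about the outcome by the information that the outcome carries about the expert. If the convexity condition failed, this bound would contradict the symmetry of Shannon's mutual information. The formulas for the classical and generalized mixability constants, and the optimality of the Shannon entropy, are obtained along the way.
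\end{abstract}

\section{Introduction}
A learner who combines the predictions of several experts would like to lose little more than the best of them. Whether this excess loss, the \emph{regret}, stays bounded over time depends both on the loss function and on the rule used to weight the experts. This paper is about how the two interact.

Vovk's \emph{Aggregating Algorithm} \cite{Vovk} has regret at most $\eta^{-1}\log k$ against $k$ experts whenever the loss is \emph{$\eta$-mixable}. For smooth, strictly proper losses, van Erven et al.\ \cite{ERW} identified the best constant $\eta_\ell$ by comparing the curvature of the Bayes risk with that of the log-loss. Cabrera Pacheco and Williamson \cite{CW} recast this comparison in the language of differential geometry, and Liu et al.\ \cite{LLR} recently used curvature conditions of the same type for binary proper losses.

Reid et al.\ \cite{Reid} replaced the Shannon entropy $\Se$ implicit in Vovk's definition by an arbitrary entropy $\Phi$. This led them to \emph{$\Phi$-mixability} and the \emph{Generalized Aggregating Algorithm} (GAA). Mhammedi and Williamson \cite{MW} then characterized $\Phi$-mixability by the convexity of $\eta_\ell\Phi-\Se$. Theirs is the only earlier proof we know of. It replaces the loss by a proper ``support loss'', establishes the regularity of the Bayes risk and of the Fenchel dual of $\Phi$, and expands a curve of mixed losses to second order along suitable eigenvectors. It also uses Ky Fan's minimax theorem and results from \cite{CKZV,ERW}.

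\paragraph{Contributions.}
We reprove the characterization \cite[Thms.~13, 14 and 16]{MW} without these tools (Theorems \ref{suff}, \ref{nec} and \ref{main}), and we remove its differentiability and admissibility assumptions. We rely only on textbook facts about convex functions; no earlier result on mixability is assumed.

The main new step is the proof of necessity. Substituting Bayesian posteriors into the definition of $\Phi$-mixability gives an inequality between two measures of information (Proposition \ref{info}). We test this inequality on one rank-one perturbation of a product distribution, and the symmetry of mutual information finishes the proof.

For sufficiency, we keep the idea in \cite{MW} of comparing the Bayes risk with a tangent copy of that of the log-loss. We then find the learner's prediction by maximizing a single concave function (Theorem \ref{classical}).

\paragraph{Layout.}
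In \S\ref{losses}, we fix our assumptions on losses. In \S\ref{mixability}, we state the three implications that make up the characterization and assemble them into Theorem \ref{main}. Appendix \ref{lemmas} contains three elementary lemmas, and Appendix \ref{proofs} contains the remaining proofs.

\paragraph{Notation.}
There are $n\geq2$ outcomes $x\in[n]\coloneqq\{1,\dots,n\}$ and $k\geq2$ experts $\theta\in[k]$. We write $\Delta_m$ for the probability simplex in $\mathbb{R}^m$, $\Ri\Delta_m$ for its points with positive coordinates, $\bm e_i$ for its vertices, and $\bm 1$ for the vector of ones. Exponentials of vectors and inequalities between vectors are component-wise, with $e^{-\infty}=0$ and $0\cdot\infty=0$. For a function $f$ on $\Delta_m$, $\tilde f$ is $f$ expressed in the first $m-1$ coordinates, and $\mathsf H\tilde f$ is its Hessian when this exists. As in \cite{MW}, the \emph{Shannon entropy} carries the convex sign: $\Se(\bm q)\coloneqq\sum_i q_i\log q_i$, on a simplex of any dimension.

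\section{Losses and Bayes Risks}
\label{losses}
A \emph{loss} is a map $\ell\colon\cA\to[0,+\infty]^n$ on an arbitrary set of actions. Let $\Dom\ell$ be the set of actions whose loss vector is finite. For $\bm a_{1:k}\in\cA^k$, let $\ell_x(\bm a_{1:k})\coloneqq[\ell_x(\bm a_\theta)]_{\theta\in[k]}$. The following is assumed throughout.

\begin{assumption}
\label{closed}
The set $\{\ell(\bm a)\colon\bm a\in\Dom\ell\}$ is non-empty and closed in $\mathbb{R}^n$.
\end{assumption}

\begin{definition}[Bayes Risk]
The \emph{Bayes risk} of $\ell$ is $\br_\ell(\bm p)\coloneqq\inf_{\bm a\in\Dom\ell}\inner{\bm p}{\ell(\bm a)}$, for $\bm p\in\Delta_n$. We set
\begin{align}
\ue\coloneqq\sup\{\eta\geq0\colon\ \eta\br_\ell+\Se\text{ is convex on }\Delta_n\}\in[0,+\infty].\label{ue}
\end{align}
\end{definition}

For $\bm p\in\Ri\Delta_n$, the sublevel sets of $\inner{\bm p}{\cdot}$ in $[0,+\infty[^n$ are compact, so the infimum is attained at some \emph{Bayes action} $\bm a_{\bm p}$. A finite, lower semi-continuous convex function on a simplex is continuous \cite[Thm.~10.2]{Rock}. This applies to $-\br_\ell$, which is a supremum of linear functions.

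The set in \eqref{ue} is closed, convex and contains $0$. Hence, for real $\eta\geq0$, the function $\eta\br_\ell+\Se$ is convex if and only if $\eta\leq\ue$.

\begin{remark}
\label{hessian}
Let $\br_{\log}=-\Se$ be the Bayes risk of the log-loss; the matrix $-\mathsf H\tbr_{\log}$ is positive definite. If $\br_\ell$ is twice differentiable on $\Ri\Delta_n$, then $\eta\br_\ell+\Se$ is convex exactly when $-\eta\mathsf H\tbr_\ell\preceq-\mathsf H\tbr_{\log}$ there. Thus, with $1/0=+\infty$,
\[
\ue=\inf_{\bm p\in\Ri\Delta_n}\Big(\lambda_{\max}\big([\mathsf H\tbr_{\log}(\tilde{\bm p})]^{-1}\mathsf H\tbr_\ell(\tilde{\bm p})\big)\Big)^{-1},
\]
as in \cite{ERW}. This formula is the definition of $\ue$ in \cite{MW}, so \eqref{ue} extends that definition.
\end{remark}

\section{Classical and Generalized Mixability}
\label{mixability}
In each round, the learner holds weights $\bm q\in\Delta_k$, sees the experts' actions $\bm a_{1:k}$, and chooses an action $\bm a_*$ before the outcome is revealed. A mixability condition asks for one action that is good enough for every outcome.

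\subsection{The Bayes Risk and $\eta$-mixability}
\begin{definition}[$\eta$-mixability]
Let $\eta>0$. A loss $\ell$ is \emph{$\eta$-mixable} if for all $\bm q\in\Delta_k$ and $\bm a_{1:k}\in\cA^k$ there is $\bm a_*\in\cA$ with
\begin{align}
\forall x\in[n],\quad \ell_x(\bm a_*)\leq-\eta^{-1}\log\inner{\bm q}{e^{-\eta\ell_x(\bm a_{1:k})}}.\label{etamix}
\end{align}
The \emph{mixability constant} $\eta_\ell$ is the supremum of such $\eta$, or $0$ if there are none.
\end{definition}

Our first implication extends \cite[Thm.~7]{MW} to arbitrary Bayes risks.

\begin{theorem}
\label{classical}
Let $\Dom\ell=\cA$ and $\eta>0$. If $\eta\br_\ell+\Se$ is convex on $\Delta_n$, then $\ell$ is $\eta$-mixable.
\end{theorem}

\subsection{Information and $(\eta,\Phi)$-mixability}
An \emph{entropy} is a lower semi-continuous convex function $\Phi\colon\mathbb{R}^k\to\mathbb{R}\cup\{+\infty\}$ that is finite, and hence continuous, on $\Delta_k$. Only its values on $\Delta_k$ matter here. Its \emph{divergence} is
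\[
D_\Phi(\bm\mu,\bm q)\coloneqq\Phi(\bm\mu)-\Phi(\bm q)-\Phi'(\bm q;\bm\mu-\bm q)\in[0,+\infty],\qquad\bm\mu,\bm q\in\Delta_k,
\]
where $\Phi'(\bm q;\bm u)\coloneqq\lim_{\lambda\downarrow0}[\Phi(\bm q+\lambda\bm u)-\Phi(\bm q)]/\lambda$.

\begin{definition}[$\Phi$-mixability \cite{Reid,MW}]
Let $\eta>0$. A loss $\ell$ is \emph{$(\eta,\Phi)$-mixable} if for all $\bm q\in\Delta_k$ and $\bm a_{1:k}\in\cA^k$ there is $\bm a_*\in\cA$ with
\begin{align}
\forall x\in[n],\quad \ell_x(\bm a_*)\leq\inf_{\bm\mu\in\Delta_k}\ \inner{\bm\mu}{\ell_x(\bm a_{1:k})}+\eta^{-1}D_\Phi(\bm\mu,\bm q).\label{phimix}
\end{align}
It is \emph{$\Phi$-mixable} if this holds with $\eta=1$. The \emph{generalized mixability constant} $\eta^\Phi_\ell$ is the supremum of the $\eta$ for which it holds, or $0$ if there are none.
\end{definition}

For $\Phi=\Se$, the right-hand sides of \eqref{etamix} and \eqref{phimix} agree by the Gibbs variational formula (Lemma \ref{gibbs}). So, as noted in \cite{Reid,MW}, $\eta$-mixability is the same as $(\eta^{-1}\Se)$-mixability.

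Now regard the outcome and the expert as jointly random. Let $P$ be a distribution on $[n]\times[k]$ with positive entries and marginals $\bm p\in\Delta_n$, $\bm q\in\Delta_k$. Its conditionals are $\bm p^\theta\coloneqq[P_{x\theta}/q_\theta]_{x\in[n]}$ and $\bm q^x\coloneqq[P_{x\theta}/p_x]_{\theta\in[k]}$. For $f\colon\Delta_n\to\mathbb{R}$ and $g\colon\Delta_k\to\mathbb{R}$, define
\[
I_P(f)\coloneqq\sum_\theta q_\theta f(\bm p^\theta)-f(\bm p),\qquad
J_P(g)\coloneqq\sum_x p_x\,g(\bm q^x)-g(\bm q).
\]
These quantities are linear in $f$ and $g$. For convex $f$ and $g$, they are DeGroot's measures \cite{DeGroot} of what $\theta$ reveals about $x$ and of what $x$ reveals about $\theta$. Jiao et al.\ \cite{Jiao} used such measures to single out the log-loss by a data processing axiom. The property of $\Se$ that we use is the symmetry of mutual information:
\begin{align}
I_P(\Se)=\sum_{x,\theta}P_{x\theta}\log\frac{P_{x\theta}}{p_xq_\theta}=J_P(\Se),\label{symmetry}
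\end{align}
where the common value is positive unless $P$ is the product of its marginals.

\begin{proposition}
\label{info}
If $\ell$ is $\Phi$-mixable, then $I_P(-\br_\ell)\leq J_P(\Phi)$ for every $P$ with positive entries.
\end{proposition}

For proper losses, Reid et al.\ \cite{Reid} gave a related criterion in terms of the conjugates of $-\br_\ell$ and $\Phi$. The advantage of the form above is that it can be compared directly with \eqref{symmetry}.

\subsection{A Characterization of $\Phi$-Mixability Without Smoothness}
In this subsection, $\Phi$ is an arbitrary entropy. The next two theorems allow infinite losses, as do their counterparts \cite[Thms.~13 and 14]{MW}.

\begin{theorem}
\label{suff}
Let $\eta>0$. If $\ell$ is $\eta$-mixable and $\eta\Phi-\Se$ is convex on $\Delta_k$, then $\ell$ is $\Phi$-mixable.
\end{theorem}

\begin{theorem}
\label{nec}
If $\ell$ is $\Phi$-mixable and $\ue<+\infty$, then $\ue\Phi-\Se$ is convex on $\Delta_k$.
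\end{theorem}

Together with Theorem \ref{classical}, they give the main result. By Remark \ref{hessian}, it contains \cite[Thm.~16]{MW}.

\begin{theorem}
\label{main}
Let $\Dom\ell=\cA$. Then $\eta_\ell=\ue$. If this constant is finite, then
\[
\boxed{\ \ell\text{ is $\Phi$-mixable}\iff\ue\Phi-\Se\text{ is convex on }\Delta_k.\ }
\]
\end{theorem}
\begin{proof}
By Theorem \ref{classical}, $\ell$ is $\eta$-mixable for every real $\eta$ with $0<\eta\leq\ue$. Thus $\eta_\ell\geq\ue$, and we may assume $\ue<+\infty$. If $\ell$ is $\eta$-mixable, Theorem \ref{nec} applied to the entropy $\eta^{-1}\Se$ shows that $(\ue/\eta-1)\Se$ is convex. Since $-\Se$ is not convex, $\eta\leq\ue$. Hence $\eta_\ell=\ue$.

The forward implication is Theorem \ref{nec}. Conversely, if $\ue\Phi-\Se$ is convex, then $\ue>0$, again because $-\Se$ is not convex. So $\ell$ is $\ue$-mixable, and Theorem \ref{suff} applies.
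\end{proof}

\begin{remark}
When $\ue=+\infty$, the expression $\ue\Phi-\Se$ is undefined and the problem is trivial. Indeed, $\br_\ell=\lim_{\eta\to\infty}(\br_\ell+\eta^{-1}\Se)$ is then convex as well as concave. For $\bm p\in\Ri\Delta_n$, we get $\inner{\bm p}{\ell(\bm a_{\bm p})}=\sum_xp_x\br_\ell(\bm e_x)$, so $\bm a_{\bm p}$ minimizes every $\ell_x$ on $\Dom\ell$. If $\Dom\ell=\cA$, the choice $\bm a_*=\bm a_{\bm p}$ satisfies \eqref{phimix} for every $\Phi$.
\end{remark}

\subsection{The Generalized Mixability Constant and the Optimality of $\Se$}
Let $\kappa_\Phi\coloneqq\max\{c\geq0\colon\Phi-c\Se\text{ is convex on }\Delta_k\}$. This set is a closed interval containing $0$, and it is bounded because $-\Se$ is not convex. If $\Phi$ is twice differentiable on $\Ri\Delta_k$, the argument of Remark \ref{hessian} gives $\kappa_\Phi=\inf_{\bm q\in\Ri\Delta_k}\lambda_{\min}(\mathsf H\tilde\Phi(\tilde{\bm q})[\mathsf H\tilde\Se(\tilde{\bm q})]^{-1})$. The regret bound of the GAA studied in \cite{Reid,MW} is
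\[
R^\Phi_\ell\coloneqq\inf_{\bm q\in\Delta_k}\max_{\theta\in[k]}D_\Phi(\bm e_\theta,\bm q)/\eta^\Phi_\ell.
\]
We recover \cite[Cor.~17 and Thm.~18]{MW}, again with no smoothness assumption.

\begin{corollary}
\label{optimal}
Let $\Dom\ell=\cA$ and $\eta_\ell<+\infty$. Then $\eta^\Phi_\ell=\eta_\ell\kappa_\Phi$. If $\eta^\Phi_\ell>0$, then $R^{\Se}_\ell\leq R^\Phi_\ell$.
\end{corollary}

\section{Discussion and Future Work}
The definition of $\Phi$-mixability does not mention the Shannon entropy, and the proof explains why $\Se$ appears in the answer. Proposition \ref{info} compares information about outcomes with information about experts. These are measured on different simplices, and \eqref{symmetry} gives a common scale for the two.

We have kept the assumption $\Dom\ell=\cA$ from \cite[Thm.~16]{MW}. It enters Theorem \ref{main} only through Theorem \ref{classical}, whose proof ends with a compactness argument in $\mathbb{R}^n$. It would be interesting to find the right replacement for that argument when the outcome space is infinite.

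\appendix

\section{Technical Lemmas}
\label{lemmas}
The three lemmas below are standard. We include their proofs so that boundary points and infinite values are covered.

\begin{lemma}[Gibbs Variational Formula]
\label{gibbs}
On $\Delta_m$, $D_{\Se}(\bm\mu,\bm q)=\sum_{i\colon\mu_i>0}\mu_i\log(\mu_i/q_i)$ is the Kullback--Leibler divergence. For $\bm q\in\Delta_m$ and $\bm d\in\left]-\infty,+\infty\right]^m$,
\[
\inf_{\bm\mu\in\Delta_m}\ \inner{\bm\mu}{\bm d}+D_{\Se}(\bm\mu,\bm q)=-\log\inner{\bm q}{e^{-\bm d}}.
\]
\end{lemma}
\begin{proof}
Coordinate $i$ contributes $(\mu_i-q_i)(1+\log q_i)$ to $\Se'(\bm q;\bm\mu-\bm q)$ if $q_i>0$. It contributes $0$ if $q_i=\mu_i=0$, and $-\infty$ if $q_i=0<\mu_i$. Summing gives the first claim. Let $Z\coloneqq\inner{\bm q}{e^{-\bm d}}$. If $Z=0$, both sides of the formula are $+\infty$. Otherwise, put $\pi_i\coloneqq q_ie^{-d_i}/Z$. The objective equals $D_{\Se}(\bm\mu,\bm\pi)-\log Z$, which is smallest at $\bm\mu=\bm\pi$.
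\end{proof}

\begin{lemma}
\label{monotone}
If $c>0$ and $\Phi-c\Se$ is convex on $\Delta_k$, then $D_\Phi\geq cD_{\Se}$ on $\Delta_k\times\Delta_k$.
\end{lemma}
\begin{proof}
For $0<\lambda<1$, let $G_\lambda(f)\coloneqq\lambda^{-1}[\lambda f(\bm\mu)+(1-\lambda)f(\bm q)-f(\lambda\bm\mu+(1-\lambda)\bm q)]$. This is linear in $f\colon\Delta_k\to\mathbb{R}$ and non-negative for convex $f$. Hence $G_\lambda(\Phi)\geq cG_\lambda(\Se)$. Let $\lambda\downarrow0$.
\end{proof}

\begin{lemma}
\label{touch}
Let $f\colon\Delta_m\to\mathbb{R}$ be continuous and not convex. Then there are $\bm p\in\Ri\Delta_m$, $\bm v\neq\bm0$ with $\inner{\bm v}{\bm1}=0$, and $c\in\mathbb{R}$ such that $f(\bm p+s\bm v)\leq f(\bm p)+cs$ whenever $|s|$ is small enough.
\end{lemma}
\begin{proof}
By continuity, $f$ rises above its chord on some segment $[\bm r,\bm r+\bm v]\subset\Ri\Delta_m$. The difference between $f$ and this chord vanishes at the endpoints, so it attains its maximum at a point $\bm p$ strictly between them. Take $c\coloneqq f(\bm r+\bm v)-f(\bm r)$.
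\end{proof}

\section{Proofs of Results in the Main Body}
\label{proofs}

\subsection{Proof of Theorem \ref{classical}}
\textbf{Theorem \ref{classical}.} \emph{Let $\Dom\ell=\cA$ and $\eta>0$. If $\eta\br_\ell+\Se$ is convex on $\Delta_n$, then $\ell$ is $\eta$-mixable.}

\medskip
Inequality \eqref{central} below is also an intermediate step in \cite{MW}. It is the supermartingale property of Chernov et al.\ \cite{CKZV} and the central condition of van Erven et al.\ \cite{Fast}. After that step, we use a logarithmic barrier in place of a minimax theorem.

\begin{proof}
Replacing $\ell$ by $\eta\ell$, we may assume $\eta=1$. Fix $\bm q$ and $\bm a_{1:k}$, and define $\bm z\in\mathbb{R}^n$ by $e^{-\bm z}=\sum_\theta q_\theta e^{-\ell(\bm a_\theta)}$. We need an action with $\ell(\bm a_*)\leq\bm z$.

[\textbf{We show $\br_\ell(\bm p)\leq\inner{\bm p}{\bm z}$ for $\bm p\in\Ri\Delta_n$}]
For $\bm r\in\Delta_n$, let
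\[
h(\bm r)\coloneqq\br_\ell(\bm r)-\inner{\bm r}{\ell(\bm a_{\bm p})}+D_{\Se}(\bm r,\bm p).
\]
This function is convex, as it differs from $\br_\ell+\Se$ by a linear one. Moreover, $h(\bm p)=0$ and $h(\bm r)\leq D_{\Se}(\bm r,\bm p)=O(\|\bm r-\bm p\|^2)$. For fixed $\bm r$ and small $t>0$, convexity gives
\[
0=(1+t)h(\bm p)\leq t\,h(\bm r)+h(\bm p-t(\bm r-\bm p))\leq t\,h(\bm r)+O(t^2).
\]
Hence $h\geq0$, and so
\begin{align}
\forall\bm r\in\Delta_n,\quad 0\leq\inner{\bm r}{\ell(\bm a_{\bm p})}-\br_\ell(\bm r)\leq D_{\Se}(\bm r,\bm p).\label{squeeze}
\end{align}
Since $\br_\ell(\bm r)\leq\inner{\bm r}{\ell(\bm a_\theta)}$, it follows that $\inner{\bm r}{\ell(\bm a_\theta)-\ell(\bm a_{\bm p})}+D_{\Se}(\bm r,\bm p)\geq0$ for all $\bm r$. By Lemma \ref{gibbs},
\begin{align}
\forall\theta\in[k],\quad\inner{\bm p}{e^{\ell(\bm a_{\bm p})-\ell(\bm a_\theta)}}\leq1.\label{central}
\end{align}
Averaging over $\theta\sim\bm q$ gives $\inner{\bm p}{e^{\ell(\bm a_{\bm p})-\bm z}}\leq1$. As $1+y\leq e^y$, we obtain $\inner{\bm p}{\ell(\bm a_{\bm p})-\bm z}\leq0$.

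[\textbf{We construct $\bm a_*$}]
Let $\epsilon>0$. The function
\[
\bm r\mapsto\br_\ell(\bm r)-\inner{\bm r}{\bm z}+\epsilon\sum_x\log r_x
\]
is continuous on $\Ri\Delta_n$ and tends to $-\infty$ at the boundary, so it has a maximizer $\bm p\in\Ri\Delta_n$. By \eqref{squeeze}, $\br_\ell(\bm r)=\inner{\bm r}{\ell(\bm a_{\bm p})}+O(\|\bm r-\bm p\|^2)$. The function is therefore differentiable at $\bm p$ along the simplex, and its derivative in each direction $\bm e_x-\bm p$ vanishes:
\[
\inner{\bm e_x-\bm p}{\ell(\bm a_{\bm p})-\bm z}+\epsilon(1/p_x-n)=0.
\]
Combining this with the first step yields
\[
\forall x\in[n],\quad\ell_x(\bm a_{\bm p})-z_x\leq\inner{\bm p}{\ell(\bm a_{\bm p})-\bm z}+\epsilon n\leq\epsilon n.
\]
As $\epsilon\downarrow0$, these non-negative loss vectors stay bounded, so they have a limit point, which is at most $\bm z$. By Assumption \ref{closed}, it equals $\ell(\bm a_*)$ for some $\bm a_*\in\cA$.
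\end{proof}

\subsection{Proof of Proposition \ref{info}}
\textbf{Proposition \ref{info}.} \emph{If $\ell$ is $\Phi$-mixable, then $I_P(-\br_\ell)\leq J_P(\Phi)$ for every $P$ with positive entries.}

\begin{proof}
Since $\bm q\in\Ri\Delta_k$, each $\Phi'(\bm q;\bm q^x-\bm q)$ is finite. Since $\sum_xp_x\bm q^x=\bm q$, Jensen's inequality gives $\sum_xp_x\Phi(\bm q+\lambda(\bm q^x-\bm q))\geq\Phi(\bm q)$ for $\lambda\in[0,1]$. Thus $\sum_xp_x\Phi'(\bm q;\bm q^x-\bm q)\geq0$, that is, $\sum_xp_xD_\Phi(\bm q^x,\bm q)\leq J_P(\Phi)$.

Let $\bm a_1,\dots,\bm a_k\in\Dom\ell$, and let $\bm a_*$ satisfy \eqref{phimix} with $\eta=1$. Choosing $\bm\mu=\bm q^x$ for outcome $x$ gives
\[
\ell_x(\bm a_*)\leq\inner{\bm q^x}{\ell_x(\bm a_{1:k})}+D_\Phi(\bm q^x,\bm q)<+\infty,
\]
so $\bm a_*\in\Dom\ell$. Average over $x\sim\bm p$ and use $p_xq^x_\theta=q_\theta p^\theta_x$ to get
\[
\br_\ell(\bm p)\leq\inner{\bm p}{\ell(\bm a_*)}\leq\sum_\theta q_\theta\inner{\bm p^\theta}{\ell(\bm a_\theta)}+J_P(\Phi).
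\]
Taking the infimum over each $\bm a_\theta$ yields $\br_\ell(\bm p)\leq\sum_\theta q_\theta\br_\ell(\bm p^\theta)+J_P(\Phi)$, which is the claim.
\end{proof}

\subsection{Proof of Theorem \ref{suff}}
\textbf{Theorem \ref{suff}.} \emph{Let $\eta>0$. If $\ell$ is $\eta$-mixable and $\eta\Phi-\Se$ is convex on $\Delta_k$, then $\ell$ is $\Phi$-mixable.}

\begin{proof}
By Lemma \ref{gibbs}, \eqref{phimix} holds with the penalty $\eta^{-1}D_{\Se}$. By Lemma \ref{monotone}, $\eta^{-1}D_{\Se}\leq D_\Phi$.
\end{proof}

\subsection{Proof of Theorem \ref{nec}}
\textbf{Theorem \ref{nec}.} \emph{If $\ell$ is $\Phi$-mixable and $\ue<+\infty$, then $\ue\Phi-\Se$ is convex on $\Delta_k$.}

\begin{proof}
Suppose not. Non-convexity is witnessed by a strict inequality, so $g\coloneqq\alpha\Phi-\Se$ is still non-convex for some $\alpha>\ue$. Choose $\beta$ with $\ue<\beta<\alpha$. By \eqref{ue}, $f\coloneqq\beta\br_\ell+\Se$ is not convex either. Lemma \ref{touch} provides $\bm p\in\Ri\Delta_n$, $\bm q\in\Ri\Delta_k$, non-zero vectors $\bm v,\bm u$ whose coordinates sum to zero, and $c,d\in\mathbb{R}$ such that, for small $|s|$,
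\begin{align}
f(\bm p+s\bm v)\leq f(\bm p)+cs\qquad\text{and}\qquad g(\bm q+s\bm u)\leq g(\bm q)+ds.\label{touching}
\end{align}
For small $t>0$, let
\[
P_{x\theta}\coloneqq p_xq_\theta+t\,v_xu_\theta.
\]
This is a distribution with positive entries. Its marginals are $\bm p$ and $\bm q$, and it is not their product. Its conditionals lie on the two lines in \eqref{touching}:
\[
\bm p^\theta=\bm p+\frac{tu_\theta}{q_\theta}\bm v,\qquad\bm q^x=\bm q+\frac{tv_x}{p_x}\bm u.
\]
For $t$ small enough, it follows that $I_P(f)\leq ct\sum_\theta u_\theta=0$ and $J_P(g)\leq dt\sum_xv_x=0$. These two inequalities, with Proposition \ref{info} between them, give
\[
I_P(\Se)\ \leq\ \beta\,I_P(-\br_\ell)\ \leq\ \beta\,J_P(\Phi)\ \leq\ \frac{\beta}{\alpha}\,J_P(\Se).
\]
By \eqref{symmetry}, $I_P(\Se)=J_P(\Se)>0$. This contradicts $\beta<\alpha$.
\end{proof}

\subsection{Proof of Corollary \ref{optimal}}
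\textbf{Corollary \ref{optimal}.} \emph{Let $\Dom\ell=\cA$ and $\eta_\ell<+\infty$. Then $\eta^\Phi_\ell=\eta_\ell\kappa_\Phi$. If $\eta^\Phi_\ell>0$, then $R^{\Se}_\ell\leq R^\Phi_\ell$.}

\begin{proof}
By Theorem \ref{main} applied to $\eta^{-1}\Phi$, the loss is $(\eta,\Phi)$-mixable if and only if $\eta_\ell\Phi-\eta\Se$ is convex, that is, if and only if $\eta\leq\eta_\ell\kappa_\Phi$. This proves the formula; in particular, $\eta^{\Se}_\ell=\eta_\ell$. If $\eta^\Phi_\ell>0$, Lemma \ref{monotone} gives $D_\Phi/\eta^\Phi_\ell\geq\kappa_\Phi D_{\Se}/\eta^\Phi_\ell=D_{\Se}/\eta^{\Se}_\ell$ pointwise. Hence $R^\Phi_\ell\geq R^{\Se}_\ell$.
\end{proof}

\end{document}
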